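# The Symmetric Quadratic Eigenvalue Complementarity Problem without Co-Regularity: Stationary Points and Matrix-Vector Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fernandes, Júdice, Fukushima and Iusem reduced the symmetric Quadratic Eigenvalue Complementarity Problem (QEiCP) to finding a stationary point of a nonlinear program, assuming co-regularity and strict co-hyperbolicity. We extend this reduction to pointed closed convex cones under two weaker conditions on the polynomials $x^T(\lambda^2A+\lambda B+C)x$, with $x\neq0$ in the cone: none is negative on the whole real line, and none is a multiple of one fixed quadratic without real roots. Strict co-hyperbolicity alone implies both conditions, and so does strict copositivity of $A$ or of $C$. The stationary points provide eigenvalues, which may be infinite when $A$ is not an $R_0$-matrix. Unless $A$ is copositive with a disconnected zero set, the QEiCP is then solvable exactly when one of the polynomials has a real root.

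Under the same two conditions, for matrices of norm at most one and given one such root, a projected-gradient algorithm reaches backward error $\epsilon\le1$ within $102\epsilon^{-2}$ iterations. We prove that $\Omega(\epsilon^{-2})$ matrix-vector products are necessary, even on the nonnegative orthant with $A=-I$, $B=0$ and $C$ positive definite. This lower bound holds for deterministic algorithms in dimension $O(\epsilon^{-6})$, and for randomized ones in dimension $\exp(O(\epsilon^{-2}\log(1/\epsilon)))$.

**Keywords:** Eigenvalue Problems, Complementarity Problems, Nonlinear Programming, Oracle Complexity.

**AMS Subject Classification:** 90C33, 90C26, 90C60, 65F15

## 1. Introduction

Let $K\ne\{0\}$ be a pointed closed convex cone in $\mathbb R^n$ with dual cone $K^*$, let $e$ be an interior point of $K^*$, and put $\Omega=\{x\in K:e^Tx=1\}$. For real matrices $A,B,C$ of order $n$, write $Q(\lambda)=\lambda^2A+\lambda B+C$. The *Quadratic Eigenvalue Complementarity Problem* [15] asks for $\lambda\in\mathbb R$ and vectors $x,w$ satisfying

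$$\textbf{QEiCP:}\qquad w=Q(\lambda)x,\quad x\in\Omega,\quad w\in K^*,\quad x^Tw=0 .$$

In the standard case $K=\mathbb R^n_+$, $e$ is the vector of ones and $\Omega$ is the simplex. **Throughout the paper $A$, $B$ and $C$ are symmetric.** We set

$$a(x)=x^TAx,\quad b(x)=x^TBx,\quad c(x)=x^TCx,\quad \Delta=b^2-4ac,\quad p_x(\lambda)=x^TQ(\lambda)x .$$

The matrix $A$ is *copositive* if $a\ge0$ on $\Omega$, and *strictly copositive* (SC) if $a>0$ on $\Omega$. It is an *$R_0$-matrix* if no $x\in\Omega$ satisfies $Ax\in K^*$ and $a(x)=0$.

Seeger [15] proved that the QEiCP is solvable when it is *co-regular* ($a\ne0$ on $\Omega$) and *co-hyperbolic* ($\Delta\ge0$ on $\Omega$). On the orthant, Brás, Iusem and Júdice [3] proved solvability when $A$ is positive definite and $C\notin S_0$, that is, when no $x\in\Omega$ has $Cx\geq0$; see [2] for general cones. Neither result needs symmetry.

Symmetry allows a variational treatment, as it does for the linear problem [14]. The main theorem of Fernandes, Júdice, Fukushima and Iusem [8, Theorem 2.1] assumes $K=\mathbb R^n_+$, co-regularity and $\Delta>0$ on $\Omega$. It states that every stationary point of

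$$\text{Maximize }\ \frac{-b(x)+\sqrt{\Delta(x)}}{2a(x)}\qquad\text{or}\qquad\text{Minimize }\ \frac{-b(x)-\sqrt{\Delta(x)}}{2a(x)}\tag{1}$$

on $\Omega$ gives a solution. These merit functions are the Rayleigh functionals of Duffin [7]. The authors of [8] also treat some special cases with $A\in$ SC or $C\in$ SC, and they ask for weaker existence conditions and for suitable algorithms. Later algorithms include the DC methods of [12, 13].

In this paper we replace the hypotheses of [8] by the following two.

- **(H1)** No $p_x$ with $x\in\Omega$ is negative on the whole real line.
- **(H2)** There is a polynomial $g$ of degree two without real roots such that no $p_x$ with $x\in\Omega$ is a real multiple of $g$. (The zero polynomial counts as a multiple.)

We call $A$ *exceptional* if it is copositive and its zero set $\{x\in\Omega:a(x)=0\}$ is nonempty and disconnected. An exceptional matrix lies on the boundary of the copositive cone and is not positive semidefinite.

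Under (H1) and (H2) we construct two nonlinear programs whose stationary points are exactly the solutions, with $\lambda=\infty$ allowed. When $A$ is not exceptional, we obtain a necessary and sufficient condition for a solution with finite $\lambda$ (Theorem 2.4). Two consequences for nonexceptional $A$ are that strict co-hyperbolicity needs no co-regularity, and that for $A\in$ SC co-hyperbolicity is needed at one point only.

We then determine the cost of the reduction, in the dimension-free sense, as $\Theta(\epsilon^{-2})$ matrix-vector products (Theorems 3.1 and 4.1). The exponent in the upper bound is the usual one for gradient methods. What is new there is that no lower bound on $|a|$ or $\Delta$ enters the estimate. The lower bound contrasts with the ordinary symmetric eigenvalue problem, where $O(\epsilon^{-1})$ products give an eigenpair with residual $\epsilon$ [10].

Bounds of order $\epsilon^{-2}$ are known for stationary points of general smooth functions [4], and recently for a quadratic objective on a known polytope [18]. In our setting the cone is the standard orthant and the algorithm may return any eigenvalue, so all other approximate eigenpairs have to be excluded.

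Section 2 contains the nonlinear programs and the existence theorem. The algorithm is analyzed in Section 3, and the lower bound is proved in Section 4. Section 5 lists what remains open.

## 2. Nonlinear Programs without Co-Regularity

We first compare (H1) and (H2) with the earlier hypotheses.

**PROPOSITION 2.1** *Each of the following conditions implies (H1) and (H2):*

*(i) co-regularity and co-hyperbolicity;*

*(ii) $\Delta>0$ on $\Omega$;*

*(iii) $A\in$ SC;*

*(iv) $Q(\lambda_0)\in$ SC for some real $\lambda_0$, for instance $C\in$ SC.*

*Proof* In cases (i) and (ii), every $p_x$ is nonconstant and has a real root. So (H1) holds and any $g$ will do. In the other two cases (H1) is clear. For (iii), take $g=\lambda^2+\tau$ with $\tau>0$ larger than $\max_\Omega c/a$. For (iv), take $g=1+\tau(\lambda-\lambda_0)^2$ with $\tau>0$ larger than $\max_{x\in\Omega}a(x)/p_x(\lambda_0)$. ∎

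The functions in (1) may have poles where $a$ vanishes. To remove them we write $\lambda=\tan\theta$, as is done for definite matrix polynomials [9]. Define the $\pi$-periodic functions

$$M(\theta)=\sin^2\theta\,A+\sin\theta\cos\theta\,B+\cos^2\theta\,C,\qquad q(x,\theta)=x^TM(\theta)x .$$

A pair $(x,\theta)$ with $0\ne x\in K$ is an *angular solution* if $M(\theta)x\in K^*$ and $q(x,\theta)=0$. If $\cos\theta\ne0$, this says that $x$, after scaling, solves the QEiCP with $\lambda=\tan\theta$. The case $\cos\theta=0$ corresponds to $\lambda=\infty$ and cannot occur when $A$ is an $R_0$-matrix.

The next lemma limits how far the angle can turn. Its proof restricts the forms to a plane, as in the theorem of Dines [6].

**LEMMA 2.2** *Let $u,v$ be real quadratic forms with no common zero on $\Omega$, and let $\psi$ be a continuous argument of $u+iv$ on $\Omega$. Then $\max\psi-\min\psi<2\pi$.*

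*Proof* Such a $\psi$ exists because $\Omega$ is convex. If the claim fails, there are $x,y\in\Omega$ with $\psi(y)=\psi(x)+2\pi$. After multiplying $u+iv$ by a constant of modulus one, we may assume $\psi(x)=0$. Then $v(x)=v(y)=0$, so $v((1-t)x+ty)$ is a constant multiple of $t(1-t)$. It therefore does not change sign on $[0,1]$. But $\psi$ takes the values $\pi/2$ and $3\pi/2$ on this segment, a contradiction. ∎

**LEMMA 2.3** *Under (H1) and (H2) there is a smooth function $\sigma:\Omega\to\mathbb R$ such that*

*(i) $\max\sigma-\min\sigma<\pi$;*

*(ii) $q(x,\sigma(x))\ge0$ for all $x\in\Omega$;*

*(iii) if $q(x,\sigma(x))=0$, then $q(x,\cdot)\le0$ and $(x,\sigma(x))$ is an angular solution.*

*Proof* Suppose first that $g=1+\lambda^2$. By (H2), the forms $c-a$ and $b$ have no common zero on $\Omega$. Write $c-a+ib=Re^{i\psi}$ with $R>0$ and $\psi$ smooth. Then

$$2q(x,\theta)=a(x)+c(x)+R(x)\cos(2\theta-\psi(x)).\tag{2}$$

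Put $\sigma=\psi/2$. Lemma 2.2 gives (i).

On $\mathbb R^n$ consider
$$f=a+c+|c-a+ib|=2\max_\theta q(\cdot,\theta).$$
On $\Omega$ we have $f(x)=2q(x,\sigma(x))$. By (H1) and homogeneity, $f\ge0$ on $K$, which gives (ii).

Suppose that $f(x)=0$ with $x\in\Omega$. Then $q(x,\cdot)\le0$. The function $f$ is differentiable at $x$ and attains its minimum over $K$ there, so $\nabla f(x)\in K^*$. Moreover $f-2q(\cdot,\sigma(x))$ is nonnegative on $\mathbb R^n$ and vanishes at $x$. Hence $4M(\sigma(x))x=\nabla f(x)\in K^*$, and (iii) follows.

In general $g$ is a multiple of $(\lambda-\lambda_0)^2+\rho^2$ with $\rho>0$. The case just treated applies to $\tilde Q(\lambda)=Q(\lambda_0+\rho\lambda)$ and yields $\tilde M$ and $\tilde\sigma$. Let $\Phi$ be the smooth increasing bijection of $\mathbb R$ that fixes the odd multiples of $\pi/2$ and satisfies $\tan\Phi(\theta)=\lambda_0+\rho\tan\theta$. Then $\Phi(\theta+\pi)=\Phi(\theta)+\pi$, and $M(\Phi(\theta))$ is a positive multiple of $\tilde M(\theta)$. So $\sigma=\Phi\circ\tilde\sigma$ has the three properties. ∎

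Now consider the two programs

$$\begin{aligned}\textbf{NLP}_\pm\textbf{:}\quad&\text{Maximize }\ \pm\theta\\&\text{subject to }\ x\in\Omega,\quad q(x,\theta)\le0,\quad \sigma(x)\le\theta\le\sigma(x)+\pi .\end{aligned}$$

Let $F$ be their common feasible set, and let $\theta_{\max}$ and $\theta_{\min}$ be the extreme values of $\theta$ on $F$. By a *stationary point* we mean a Fritz John point. This includes all KKT points and all local optima.

**THEOREM 2.4** *Assume (H1) and (H2), and suppose that $p_x$ has a real root for some $x\in\Omega$.*

*(i) $F$ is nonempty and compact, and $\theta_{\max}-\theta_{\min}<2\pi$.*

*(ii) A point of $F$ is stationary for one of the programs NLP$_\pm$ if and only if it is an angular solution. If $A$ is an $R_0$-matrix, every stationary point solves the QEiCP with $\lambda=\tan\theta$.*

*(iii) If $A$ is not exceptional, at least one of $\tan\theta_{\max}$ and $\tan\theta_{\min}$ is finite and is an eigenvalue of the QEiCP.*

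*Consequently, under (H1) and (H2) and for nonexceptional $A$, the QEiCP has a solution if and only if $p_x$ has a real root for some $x\in\Omega$.*

*Proof* (i) A real root of $p_x$ gives, after a shift by a multiple of $\pi$, a point $(x,\theta)\in F$ with $\cos\theta\ne0$. Compactness is clear, and the bound follows from Lemma 2.3(i).

(ii) If one of the two bounds on $\theta$ is active at a point of $F$, that point is an angular solution by Lemma 2.3(ii)–(iii). Otherwise, stationarity means that there are $\nu_0,\nu\ge0$, not both zero, with

$$\pm\nu_0=\nu\,\partial_\theta q(x,\theta),\qquad \nu\,q(x,\theta)=0,\qquad \nu\,(y-x)^TM(\theta)x\ge0\quad(y\in\Omega).$$

The first equation forces $\nu>0$. Thus $q(x,\theta)=0$ and $y^TM(\theta)x\ge0$ for all $y\in\Omega$, as required.

Conversely, an angular solution satisfies these conditions for one of the two signs. Take $\nu=1$, $\nu_0=|\partial_\theta q|$, and zero multipliers for the bounds on $\theta$.

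(iii) By (ii), both extreme values are attained at angular solutions. Suppose that both are odd multiples of $\pi/2$. They are distinct because $F$ contains a point with $\cos\theta\neq0$. By (i), they differ by exactly $\pi$. We show that $A$ is exceptional.

For $x\in\Omega$, choose an odd multiple $\theta$ of $\pi/2$ in $[\sigma(x),\sigma(x)+\pi]$. Then $q(x,\theta)=a(x)$. If $a(x)<0$, Lemma 2.3(ii) shows that $\theta$ is interior to this interval. So $(x,\theta')\in F$ for all $\theta'$ near $\theta$, and $\theta_{\min}<\theta<\theta_{\max}$. This is impossible, so $A$ is copositive.

If $a(x)=0$, then $(x,\theta)\in F$ and $\theta\in\{\theta_{\min},\theta_{\max}\}$. The zero set of $a$ is therefore the union of the nonempty closed sets

$$\{x:(x,\theta_{\min})\in F\}\qquad\text{and}\qquad\{x:(x,\theta_{\max})\in F\}.$$

Suppose that $x$ belongs to both. Then $\sigma(x)=\theta_{\min}$ and $q(x,\sigma(x))=0$, so $p_x\le0$ on $\mathbb R$ by Lemma 2.3(iii). Since $a(x)=0$, the polynomial $p_x$ is a nonpositive constant, contrary to (H1) or (H2). The two sets are thus disjoint, and $A$ is exceptional.

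For the last assertion, note that every solution satisfies $p_x(\lambda)=0$. ∎

When $\Delta>0$ on $\Omega$, the variable $\theta$ can be eliminated. Take $g=1+\lambda^2$ and observe that $R^2-(a+c)^2=\Delta$. By (2), the section of $F$ over $x$ is $[\theta_-(x),\theta_+(x)]$, where

$$\theta_\pm=\frac12\Big(\psi+\pi\pm\arccos\frac{a+c}{R}\Big).$$

**COROLLARY 2.5** *Let $\Delta>0$ on $\Omega$. Then $\theta_\pm$ are smooth near $\Omega$. Every stationary point of "Maximize $\theta_+$" or of "Minimize $\theta_-$" on $\Omega$ gives an angular solution. The QEiCP is solvable unless $A$ is exceptional.*

*Proof* By (2), $\partial_\theta q(x,\theta_\pm(x))=\pm\sqrt{\Delta(x)}$. Differentiating $q(x,\theta_\pm(x))=0$ gives

$$\nabla\theta_\pm(x)=\mp\,\frac{2M(\theta_\pm(x))x}{\sqrt{\Delta(x)}} .$$

So stationarity is equivalent to $M(\theta_\pm(x))x\in K^*$. Solvability follows from Theorem 2.4. ∎

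At a finite root $\lambda=\tan\theta$ we have $\partial_\theta q=2a\lambda+b$. Hence $\tan\theta_\pm$ are the two functions in (1) wherever $a\neq0$, and Theorem 2.1 of [8] is the co-regular case of Corollary 2.5.

For symmetric data, Theorem 2.4 also contains the other solvability conditions mentioned in Section 1:

- Seeger's condition is case (i) of Proposition 2.1, and a co-regular $A$ is never exceptional.
- If $K=\mathbb R^n_+$, $A\in$ SC and $C\notin S_0$, the minimax theorem gives $x\in\Omega$ with $Cx<0$. Then $c(x)<0$ and $p_x$ has real roots.
- If $C\in$ SC and $a(x)<0$ for some $x$, the QEiCP is solvable for every $B$. The case $B=0$ is treated in [8, Theorem 3.1].

None of the three restrictions in Theorem 2.4 can be omitted. Take $K=\mathbb R^n_+$ and $Q=\frac12(le^T+el^T)$, where $l(\lambda)$ is a vector of polynomials. Then $p_x=l^Tx$, and a solution requires $l(\lambda)\ge0$. In the following two examples, some entry of $l(\lambda)$ is negative for every $\lambda$, so there is no solution. In both, $A$ is not copositive and some $p_x$ has real roots.

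- For $l=(-\tau-\lambda^2,\ 1-\lambda^2)$ with $\tau>0$, condition (H2) holds with $g=\lambda^2+\lambda+1$, but (H1) fails.
- For $l=(1-\lambda^2,\ \lambda^2+\lambda-1,\ \lambda^2-\lambda-1)+\tau e$ with $0\le\tau\le\frac12$, condition (H1) holds because $p_x(1)+p_x(-1)=2\tau$. For $\tau=0$ we have $C=-A$, so nonstrict co-hyperbolicity alone does not imply solvability.

Finally, let

$$Q(\lambda)=\begin{bmatrix}\lambda&\lambda^2-1\\ \lambda^2-1&-\lambda\end{bmatrix}.$$

Here $\Delta=(x_1^2-x_2^2)^2+16x_1^2x_2^2>0$ and $A$ is exceptional. A solution at a vertex of $\Omega$ would have $\lambda=0$ and an entry $-1$ in $w$. An interior solution is ruled out by $\det Q(\lambda)<0$. So this QEiCP has no solution.

## 3. A Projected-Gradient Algorithm and Its Complexity

From now on $\|\cdot\|$ denotes the Euclidean or spectral norm. The matrices are scaled by a common factor so that $\|A\|,\|B\|,\|C\|\le1$. Then

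$$\|M(\theta)\|\le\tfrac32,\qquad \|M'(\theta)\|=\|\sin2\theta\,(A-C)+\cos2\theta\,B\|\le\sqrt5 .\tag{3}$$

We call $(\lambda,x)$ an *$\epsilon$-solution* if $x\in K$, $\|x\|=1$, and there is $w\in K^*$ with

$$x^Tw=0,\qquad \|Q(\lambda)x-w\|\le\epsilon(1+\lambda^2).$$

This is a normwise backward error in the spirit of [17]. Indeed, there is a symmetric $E$ with $\|E\|\le\epsilon$ and $(1+\lambda^2)Ex=w-Q(\lambda)x$. The pair is then an exact solution for $(A+E,B,C+E)$, up to the scaling of $x$.

The algorithm alternates a projected step, of the kind used in the cone power iteration [5], with the solution of a scalar quadratic equation. It does not use $g$ or $\sigma$. We write $P_K$ for the projection onto $K$.

**Algorithm**

**Step 0** - Take $x_0\in K$ with $\|x_0\|=1$ and $\theta_0$ with $q(x_0,\theta_0)=0$. Set $k=0$.

**Step 1** - Compute $y_k=P_K\big(x_k-\frac12M(\theta_k)x_k\big)$, $x_{k+1}=y_k/\|y_k\|$ and $\rho_k=\|y_k-x_k\|/\|y_k\|$.

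**Step 2** - If $\rho_k\le\epsilon/4$, return $x_{k+1}$ and $\lambda=\tan\theta_k$. (Use $\tan(\theta_k+\epsilon/20)$ if $\cos\theta_k=0$.)

**Step 3** - Let $\theta_{k+1}$ be the first zero of $q(x_{k+1},\cdot)$ to the right of $\theta_k$. Increase $k$ and go to Step 1.

An iteration needs one projection and one product with each of $A$, $B$ and $C$. In cases (i) and (ii) of Proposition 2.1, any unit vector of $K$ may serve as $x_0$. In general a starting point has to be supplied.

**THEOREM 3.1** *Assume (H1), (H2) and $\|A\|,\|B\|,\|C\|\le1$. For $0<\epsilon\le1$, from any pair $(x_0,\theta_0)$ as in Step 0, the algorithm returns an $\epsilon$-solution within $102\epsilon^{-2}$ iterations.*

*If instead it is stopped only when $\rho_k=0$, then its last iterate, or every accumulation point of its bounded sequence of iterates, is an angular solution.*

*Proof* Consider one iteration, omit the index $k$, and put $d=y-x$. By the characterization of the projection, $w=Mx+2d$ belongs to $K^*$ and $y^Tw=0$.

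Since $x^TMx=0$ and $x^Tw\ge0$, we get $x^Td\ge0$, and hence $\|y\|\ge1$. Also $d^Tw=-x^Tw\le0$, so $d^TMx\le-2\|d\|^2$. With (3) this gives

$$q(x+td,\theta)\le-\tfrac52\,t\|d\|^2\quad(0\le t\le1),\qquad \|My-w\|=\|(M-2I)d\|\le\tfrac72\|d\|.\tag{4}$$

If the test in Step 2 is met, the second inequality bounds the residual of $(x_{k+1},\theta_k)$ by $7\epsilon/8$. The possible shift of the angle adds at most $\sqrt5\,\epsilon/20<\epsilon/8$. Thus the output is an $\epsilon$-solution.

If the test is not met, then $q(x_{k+1},\theta_k)\le-\frac52\rho_k^2<0$. By (H1) and periodicity, $\theta_{k+1}$ exists. By (3),

$$\theta_{k+1}-\theta_k\ge\rho_k^2.\tag{5}$$

Suppose that the test fails for $k=0,\dots,N-1$. Join $(x_k,\theta_k)$ to $(x_{k+1},\theta_{k+1})$ by moving first from $x_k$ to $y_k$ and then from $\theta_k$ to $\theta_{k+1}$. Rescale all vectors so that they lie in $\Omega$.

By (4) and Step 3, $q<0$ on the resulting path except at the iterates. The iterates with $k<N$ are not angular solutions, since otherwise $y_k=x_k$. By Lemma 2.3(ii)–(iii), $\theta-\sigma(x)$ avoids $\pi\mathbb Z$ along the path, except possibly at its end. It therefore varies by at most $\pi$, and

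$$\sum_{k<N}\rho_k^2\le\theta_N-\theta_0\le\pi+\max\sigma-\min\sigma<2\pi .\tag{6}$$

Hence $N<32\pi\epsilon^{-2}<101\epsilon^{-2}$, which proves the first claim.

For the second claim, $\rho_k=0$ means that $(x_k,\theta_k)$ is an angular solution. In an infinite run, (5) and (6) show that $\theta_k$ converges and $\rho_k\to0$. Since $\|y_k\|\le7/4$, every accumulation point satisfies $x=P_K(x-\frac12M(\theta)x)$. It is therefore an angular solution. ∎

The limiting eigenvalue is finite when $A$ is an $R_0$-matrix. This assumption can be avoided if a vector with $a(x_0)<0$ is known. Take the maximal interval around $\pi/2$ on which $q(x_0,\cdot)<0$. Run the algorithm from its right endpoint, and run the mirror-image algorithm, which decreases $\theta$, from its left endpoint. The argument for (6) applies to the combined path. The two limits thus lie on opposite sides of $\pi/2$ and are less than $2\pi$ apart, so at least one of them gives a finite eigenvalue.

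## 4. A Matching Lower Bound

In this section

$$K=\mathbb R^n_+,\qquad A=-I,\qquad B=0,\qquad \tfrac14I\preceq C\preceq\tfrac34I.\tag{7}$$

These problems satisfy all the hypotheses of [8, Theorem 2.1], with $\Delta(x)\geq\|x\|^4$. An algorithm learns about $C$ only through products $Cv$ with adaptively chosen vectors $v\in\mathbb R^n$. Its other computations are unrestricted.

**THEOREM 4.1** *There are absolute constants $c_0,c_1,\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$.*

*(i) For some $n\le c_1\epsilon^{-6}$, every deterministic algorithm that uses at most $c_0\epsilon^{-2}$ products fails to return an $\epsilon$-solution for some problem (7).*

*(ii) For some $n\le\exp(c_1\epsilon^{-2}\log(1/\epsilon))$, there is a distribution on the problems (7) for which every randomized algorithm that uses at most $c_0\epsilon^{-2}$ products returns an $\epsilon$-solution with probability at most $1/10$.*

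We hide a chain of vectors $s_1,\dots,s_T$ in $C$, in such a way that a product reveals essentially one more link. Chains of this kind are a standard device for general objective functions [4, 11]. Here the function is quadratic, so the nonlinearity that drives the chain has to come from the constraints $x\geq0$.

### 4.1. The Hard Instances

Given integers $T\ge3$ and $m\ge1$, set

$$\omega=128,\quad \ell=\omega^2+1,\quad \eta=2^{-15},\quad \beta=\frac1{4\sqrt T},\quad \delta=2^{-26}\beta,\quad N=T\ell m .$$

Divide the coordinates of $\mathbb R^N$ into $T$ blocks, each consisting of $m$ groups of $\ell$ coordinates. Let $f_k$ be the unit vector with entries $(\ell m)^{-1/2}$ on block $k$ and zero elsewhere.

A *pattern* $s_k$ is obtained by marking one coordinate in each group of block $k$. Its entries are

- $(-1)^k\omega(\ell m)^{-1/2}$ at the marked coordinates,
- $-(-1)^k\omega^{-1}(\ell m)^{-1/2}$ at the other coordinates of block $k$,
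- zero outside block $k$.

Thus $\|s_k\|=1$, and the entries in each group sum to zero.

Put $\beta_k=\beta$ for odd $k$ and $\beta_k=\eta\beta$ for even $k$. Define

$$L=16\sum_{k=1}^{T-1}(s_ks_{k+1}^T+s_{k+1}s_k^T),\qquad h=\frac{\beta}{2\omega}s_1+\sum_{k=1}^T\beta_kf_k .$$

Then $\|L\|\le32$, $\|h\|\le\frac12$, and every entry of $h$ is at least $\eta/(4\sqrt N)$. We also have

$$\|Ly\|_1\le32\omega\|y\|_1\ \ \text{for all }y,\qquad\quad y^TLy\le\tfrac14\|y\|^2\ \ \text{for }y\ge0.\tag{8}$$

For the first inequality, use $\|s_k\|_\infty\|s_j\|_1\le\omega$ and the disjointness of the blocks.

For the second, note that the positive part of $s_k$ for odd $k$, and its negative part for even $k$, have norm $\ell^{-1/2}<1/\omega$. Let $y^{(k)}$ be block $k$ of $y\geq0$. If $s_k^Ty$ and $s_{k+1}^Ty$ have the same sign, one of them is controlled by such a small part. Hence
$$(s_k^Ty)(s_{k+1}^Ty)\le\|y^{(k)}\|\,\|y^{(k+1)}\|/\omega,$$
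and summing over $k$ gives the claim.

For a symmetric $W$ with $\|W\|\le3$, let $n=N+1$ and

$$H=L+\delta W,\qquad G=\begin{bmatrix}1&h^T\\h&H\end{bmatrix},\qquad C=\frac12I-\frac{G}{136}.\tag{9}$$

Since $\|G\|\le34$, this matrix satisfies (7).

The matrix $W$ serves to exclude sparse approximate eigenvectors and, in part (ii), to hide the patterns. We use the Gaussian Orthogonal Ensemble (GOE): the entries on and above the diagonal are independent centered normal variables, with variance $2/N$ on the diagonal and $1/N$ off it. The next lemma is proved by a standard net argument.

**LEMMA 4.2** *There is an absolute constant $\kappa>0$ such that a GOE matrix has the following property with probability tending to one as $N\to\infty$:*

$$\|W\|\le3,\qquad \|(Wy)_+\|_1\ge\sqrt N/20\ \text{ whenever }\|y\|=1\text{ and }\|y\|_1\le\kappa\sqrt N.\tag{10}$$

*Proof* It is classical that $\|W\|\to2$ in probability [1]. Let $j=\lceil\alpha N\rceil$, with $0<\alpha<1/10$ to be chosen, and let $N$ be large.

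If a fixed unit vector $v$ is supported on a set of $j$ coordinates, the remaining entries of $\sqrt NWv$ are independent standard normal variables. There are at least $0.8N$ of them, and each exceeds $1$ with probability greater than $0.15$. By Hoeffding's inequality, $\|(Wv)_+\|_1\ge\sqrt N/10$ except with probability $e^{-N/1250}$.

The unit vectors with at most $j$ nonzero entries have a $1/200$-net of such vectors of size at most $\binom Nj401^j$. For a small absolute $\alpha$ this is at most $e^{N/2000}$. So the estimate holds on the whole net with probability tending to one.

Take $\kappa=\sqrt\alpha/200$, and let $y$ be as in (10). Outside its $j$ entries of largest modulus, $y$ has norm at most $\|y\|_1/\sqrt j\le1/200$. Thus $y$ is within $3/200$ of the net, and
$$\|(Wy)_+\|_1\ge(1/10-9/200)\sqrt N\geq\sqrt N/20.\qquad∎$$

### 4.2. Every Approximate Solution Reaches the End of the Chain

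**LEMMA 4.3** *There is an absolute constant $\kappa_1>0$ with the following property. Let $W$ satisfy (10), let $C$ be given by (9), and let $\epsilon\le\kappa_1/\sqrt T$. Then every $\epsilon$-solution $(\lambda,x)$, written as $x=(\xi,y)\in\mathbb R\times\mathbb R^N$, satisfies*

$$s_T^Ty\ge2^{-16}/\sqrt T .$$

*Proof* We may assume $\epsilon\le1/8$. From $|x^TCx-\lambda^2|\le\epsilon(1+\lambda^2)$ we get $\lambda^2\le1$. With $\mu=136(\frac12-\lambda^2)$, there is therefore a vector $r=(r_0,r_y)$ such that

$$w=\mu x-Gx-r\ge0,\qquad x^Tw=0,\qquad \|r\|\le\epsilon':=272\epsilon .\tag{11}$$

By taking $\kappa_1$ small, we can make $\epsilon'/\delta$ smaller than any prescribed absolute constant. In particular we assume $\epsilon'\le\delta$.

*(a) We have $\mu\ge3/4$.* Suppose not. The first row of (11) gives $\xi/4+h^Ty\le\epsilon'$. Hence $\|y\|\ge1/2$ and $\|y\|_1\le4\epsilon'\sqrt N/\eta$. The other rows give $\delta Wy\le y-Ly-r_y$. By (8),

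$$\delta\|(Wy)_+\|_1\le(1+32\omega)\|y\|_1+\epsilon'\sqrt N .$$

So $\|y\|_1/\sqrt N$ and $\|(Wy)_+\|_1/\sqrt N$ are both at most an absolute constant times $\epsilon'/\delta$. For small $\kappa_1$, this contradicts (10) applied to $y/\|y\|$.

*(b) We have $\mu\le2$ and $\xi\ge1/3$.* Absorb $\delta Wy$ into $r_y$. The new residual satisfies $\|r\|\le\zeta:=4\delta=\eta\beta/512$, and complementarity gives

$$\mu y=(\xi h+Ly+r_y)_+ .\tag{12}$$

From $x^Tw=0$ and (8),
$$\mu=\xi^2+2\xi h^Ty+y^TLy+x^Tr\le\tfrac32+\zeta\le2 .$$

Multiplying (12) by $y^T$ gives
$$\tfrac34\|y\|^2\le\tfrac12\xi\|y\|+\tfrac14\|y\|^2+\zeta\|y\| .$$
Thus $\|y\|\le\xi+2\zeta$. As $\xi+\|y\|\ge1$, we obtain $\xi\ge1/3$.

Set $\nu=\xi\beta/\omega$. Then $\nu\ge\beta/384$ and $\zeta\le\eta\nu$.

*(c) A scalar recurrence.* Let $u_k=s_k^Ty$ for $1\le k\le T$, and put
$$u_0=\nu/32,\qquad u_{T+1}=0,\qquad z_k=16(u_{k-1}+u_{k+1}).$$
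Block $k$ of $\xi h+Ly$ equals $\xi\beta_kf_k+z_ks_k$. Since the positive part is nonexpansive, (12) implies

$$|\mu u_k-\phi_k(z_k)|\le\eta\nu,\qquad\text{where }\ \phi_k(z)=s_k^T(\xi\beta_kf_k+zs_k)_+ .\tag{13}$$

Inserting the entries of $s_k$, we find

$$\ell\,\phi_k(z)=\begin{cases}(\omega^2\nu+z)_+-\omega^2(\nu-z)_+,&k\text{ odd},\\ \omega^2(\eta\nu+z)_+-(\omega^2\eta\nu-z)_+,&k\text{ even}.\end{cases}$$

Both functions are nondecreasing and satisfy $\phi_k(\nu/4)\ge\nu/8$. For $z\le0$,

$$\phi_k(z)\ge z\quad(k\text{ odd}),\qquad \phi_k(z)\ge-\eta\nu+z/\ell\quad(k\text{ even}).\tag{14}$$

*(d) No $u_k$ is very negative.* Let $D_o$ and $D_e$ be the maxima of $(-u_k)_+$ over odd and even $k$, respectively. By (13), (14) and $1/\mu\le2$,

$$D_o\le64D_e+2\eta\nu,\qquad D_e\le4\eta\nu+D_o/256 .$$

It follows that $D_o\le344\eta\nu$ and $D_e\le6\eta\nu$. In particular $u_k\ge-\nu/64$ for all $k$.

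*(e) Propagation.* If $u_{k-1}\ge\nu/32$, then $z_k\ge\nu/4$ by (d). Hence (13) gives $\mu u_k\ge\nu/8-\eta\nu\ge\nu/16$, and so $u_k\ge\nu/32$. By induction from $u_0$,
$$u_T\ge\nu/32\ge2^{-16}/\sqrt T.\qquad∎$$

### 4.3. Proof of Theorem 4.1

Take $T=\lfloor(\kappa_1/(2\epsilon))^2\rfloor$, and choose $c_0,\epsilon_0$ so that $T\ge3$ and $c_0\epsilon^{-2}\le T-2$. We disclose $s_1$, and therefore $h$, to the algorithm. A product with $C$ can then be simulated by one product with $H$.

We may assume that the algorithm always makes exactly $T-2$ queries $v_1,\dots,v_{T-2}$ to $H$ and returns a unit vector $x=(\xi,y)$. We write $v_{T-1}=y$.

**(i) Deterministic algorithms.** Fix $W$ satisfying (10), and fix a pattern $\tilde s_1=s_1$. Let $\mathcal P_k$ be the convex hull of the patterns of block $k$. It is a product of $m$ simplices and contains the origin.

We use a resisting oracle [11]. On receiving $v_t$, choose $\tilde s_{t+1}$ to be an extreme point of $\mathcal P_{t+1}\cap\{v_1,\dots,v_t\}^\perp$. If $t\le T-2$, answer

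$$\delta Wv_t+16\sum_{k\le t}(\tilde s_k^Tv_t)(\tilde s_{k-1}+\tilde s_{k+1}),\qquad \tilde s_0=0 .$$

Let $\tilde L,\tilde H,\tilde C$ be built from the vectors $\tilde s_k$ as in Section 4.1. Since $\tilde s_k\perp v_t$ for $k>t$, each answer equals $\tilde Hv_t$. Moreover $\tilde s_T^Ty=0$. The matrix $\tilde C$ satisfies (7) because $\|\tilde s_k\|\le1$.

Each $\tilde s_k$ lies in a face of $\mathcal P_k$ of dimension at most $T$. It therefore agrees with some pattern $s_k$ in all but at most $T$ groups, so that
$$\|\tilde s_k-s_k\|\le2\sqrt{T/m}.$$
Let $C$ be built from these patterns. As the blocks are disjoint, $\|\tilde C-C\|\le\|\tilde L-L\|\le128\sqrt{T/m}$.

Choose $m$ to be a sufficiently large absolute multiple of $T^2$, so that Lemma 4.2 provides $W$ and

$$128\sqrt{T/m}\le\frac{\kappa_1}{2\sqrt T},\qquad 2\sqrt{T/m}<\frac{2^{-16}}{\sqrt T}.$$

If the output were an $\epsilon$-solution for $\tilde C$, it would be a $(\kappa_1/\sqrt T)$-solution for $C$. But $s_T^Ty=(s_T-\tilde s_T)^Ty<2^{-16}/\sqrt T$, contrary to Lemma 4.3. The dimension is $n=O(T^3)=O(\epsilon^{-6})$.

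**(ii) Randomized algorithms.** We adapt the mutual-information recursion that Simchowitz, El Alaoui and Recht [16] use for a single hidden vector.

Choose the patterns independently and uniformly, and let $W$ be an independent GOE matrix. By conditioning on the random seed, we may assume that the algorithm is deterministic. By Gram–Schmidt, we may assume that $v_1,\dots,v_{T-2}$ are orthonormal.

For $1\le t\le T-1$, define

$$Y_t=(s_1,\dots,s_t,Hv_1,\dots,Hv_{t-1}),\qquad S_t=(s_{t+1},\dots,s_T),\qquad J_t=I(S_t;Y_t),$$

where $I$ denotes mutual information. Then $J_1=0$, and $v_t$ is a function of $Y_t$.

We first show that

$$\mathbb E\,(s_j^Tv_t)^2\le4(J_t+1)/m\qquad(j>t).\tag{15}$$

For a fixed $v$ with $\|v\|\le1$, the variable $X=\sqrt m\,s_j^Tv$ is a sum of independent centered terms, one for each group. Each term is bounded in modulus by the norm of $v$ on that group. Hoeffding's lemma gives $\mathbb Ee^{\tau X}\le e^{\tau^2/2}$ for all $\tau$, whence $\mathbb Ee^{X^2/4}\le\sqrt2$.

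Now use the Donsker–Varadhan inequality
$$\mathbb E_{\mathbb P}Z\le \mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log\mathbb E_{\mathbb P'}e^Z.$$
Take $Z=m(s_j^Tv_t)^2/4$, let $\mathbb P$ be the joint law of $(S_t,Y_t)$, and let $\mathbb P'$ be the product of its marginals. This proves (15).

Next let $t\le T-2$. The chain rule and the independence of the patterns give

$$J_{t+1}\le J_t+I(S_{t+1};Hv_t\mid Y_t,s_{t+1}).\tag{16}$$

Let $P$ be the orthogonal projector onto $\{v_1,\dots,v_{t-1}\}^\perp$. By symmetry of $H$, the vector $(I-P)Hv_t$ is determined by $Y_t$.

Given all the patterns and $Y_t$, the compression $PWP$ is still a GOE matrix on the range of $P$, with the same variances. This follows by induction on $t$ from orthogonal invariance and the independence of the entries; compare [16]. Conditionally, $PHv_t$ is thus normal with mean $PLv_t$ and covariance $\delta^2(P+v_tv_t^T)/N$.

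Put
$$L_t=16\sum_{k=t+1}^{T-1}(s_ks_{k+1}^T+s_{k+1}s_k^T).$$
The normal law with the same covariance and mean $P(L-L_t)v_t$ depends only on $(Y_t,s_{t+1})$. A conditional mutual information is at most the expected divergence from any such reference law. The last term of (16) is therefore at most

$$\frac N{2\delta^2}\,\mathbb E\|L_tv_t\|^2\le\frac{512N}{\delta^2}\sum_{j>t}\mathbb E(s_j^Tv_t)^2\le\frac{2048\,\ell T^2}{\delta^2}(J_t+1).$$

Since $\delta^{-2}=O(T)$, we obtain $J_{t+1}+1\le\kappa_2T^3(J_t+1)$ for an absolute constant $\kappa_2\geq1$ that does not depend on $m$. Apply (15) with $t=T-1$, together with Markov's inequality:

$$\mathbb P\big(s_T^Ty\ge2^{-16}/\sqrt T\big)\le\frac{2^{34}\,T(\kappa_2T^3)^T}{m}.$$

For a suitable $m=\exp(O(T\log T))$, this probability is at most $1/20$, and (10) holds with probability at least $1/2$. Condition the distribution on (10). Then $C$ always satisfies (7), and by Lemma 4.3 the probability of success is at most $1/10$. ∎

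## 5. Conclusions

Conditions (H1) and (H2) are enough to reduce the symmetric QEiCP to finding a stationary point of a nonlinear program, provided an infinite eigenvalue is admitted. If the leading matrix is not exceptional, a finite eigenvalue exists exactly when some $p_x$ has a real root. Given such a root, the dimension-free cost of backward error $\epsilon$ is $\Theta(\epsilon^{-2})$ matrix-vector products. The lower bound already holds under the hypotheses of [8].

Two questions remain. We have not characterized solvability for exceptional leading matrices. We also do not know whether the randomized lower bound holds in a dimension polynomial in $1/\epsilon$. The analysis is a worst-case one, and we make no claim about the practical speed of the algorithm.
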